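# Necessary and Sufficient Conditions for Convergence of the Markov Chain Simulation Method on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Athreya, Doss and Sethuraman proved that an aperiodic Markov chain with stationary distribution $\pi$ converges to $\pi$ in total variation from almost every point, provided that it satisfies a minorization on an accessible set. Their state space is an arbitrary measurable space. In the same generality, we replace their hypotheses by strictly weaker ones that are necessary and sufficient. Irreducibility and aperiodicity, which suffice for countably generated $\sigma$-fields, are shown to allow failure at every starting point. The original hypotheses turn out to be equivalent to uniform convergence on a set of positive measure. Under them, if the absolute regularity coefficients $\beta_n$ do not decay faster than every power of $n$, the distance to $\pi$ from almost every point is asymptotic to $\beta_n/2$ in a weighted Cesàro sense. We also answer a question of Scheutzow and Schindler, by constructing a chain on a separable metric space that is stationary after two steps but has no successful coupling from distinct points.

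*Key words and phrases:* Ergodic theorem, nonseparable $\sigma$-field, minorization, absolute regularity, coupling.

## 1 Introduction

Suppose that we want an observation from a probability distribution $\pi$ on a measurable space $(\mathcal X,\mathcal B)$ and cannot generate one directly. In Markov chain simulation one finds a transition function $P$ with

$$\pi P=\pi, \tag{1.1}$$

starts the corresponding chain $X_0,X_1,\dots$ at a point $x$, and uses $X_n$ for some large $n$. With $\|\lambda\|=\sup_C|\lambda(C)|$, the error is $d_n(x)=\|P^n(x,\cdot)-\pi\|$. The usual justification of the method is that

$$d_n(x)\to0\quad\text{for almost all }x. \tag{1.2}$$

We assume (1.1) throughout, and we assume nothing about $\mathcal B$. In particular, $d_n$ need not be measurable. A *null set* is a member of $\mathcal B$ of $\pi$-measure zero, and "almost all" means all outside some null set. We write $P_x$ and $P_\mu$ for the laws of the chain started from $x$ and from $\mu$, and we put

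$$L(x,C)=P_x(X_n\in C\text{ for some }n\ge1),\qquad D_C=\{x:P_x(X_n\in C\text{ infinitely often})=1\}.$$

The main theorem of Athreya, Doss and Sethuraman (1992) gives (1.2) whenever there are a set $A\in\mathcal B$, a probability measure $\rho$ with $\rho(A)=1$, a number $\epsilon>0$ and an integer $n_0\ge1$ such that

$$L(x,A)>0\quad\text{for almost all }x, \tag{1.3}$$

$$P^{n_0}(x,C)\ge\epsilon\rho(C)\quad\text{for all }x\in A,\ C\in\mathcal B, \tag{1.4}$$

and, for this $A$ and $\rho$,

$$\gcd\{n_0:\text{(1.4) holds with some }\epsilon>0\}=1. \tag{1.5}$$

We call these the *ADS conditions*. Our main result says how far they must be weakened to become necessary. The transition probability in (1.4) may be replaced by a hitting probability. Alternatively, $\rho$ may be dispensed with, and starting points compared in pairs at a time depending on the pair. For an initial distribution $\mu$ define

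$$\theta(\mu)=\sup_{N\text{ null}}P_\mu(X_n\in N\text{ for all }n\ge1),$$

and write $\theta(x)$ when $\mu$ is the point mass at $x$.

**Theorem 1** *The following are equivalent.*

*(a) The convergence (1.2) holds.*

*(b) There are a set $A\in\mathcal B$ satisfying (1.3), a probability measure $\rho$ and an $\epsilon>0$ such that*

$$L(x,C)\ge\epsilon\rho(C)\quad\text{for all }x\in A,\ C\in\mathcal B, \tag{1.6}$$

$$\gcd\Big\{n\ge1:\int_C\rho(dx)P^n(x,C)>0\Big\}=1\quad\text{whenever }\rho(C)>0. \tag{1.7}$$

*(c) There are a set $A\in\mathcal B$ satisfying (1.3) and an $\epsilon>0$ such that, for all $x,y\in A$,*

$$\|P^n(x,\cdot)-P^{n+1}(y,\cdot)\|\le1-\epsilon\quad\text{for some }n=n(x,y)\ge1. \tag{1.8}$$

*Under (b) or (c), $\pi(D_A)=1$ and $d_n(x)\to0$ for every $x\in D_A$. Moreover,*

$$\lim_{n\to\infty}\|\mu P^n-\pi\|=\theta(\mu)\quad\text{for every initial distribution }\mu. \tag{1.9}$$

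The ADS conditions imply (b). Indeed $L(x,C)\ge P^{n_0}(x,C)$, and the integral in (1.7) is at least $\epsilon\rho(C)^2$ for each $n=n_0$ admitted in (1.5). Without aperiodicity we have the following companion result, in which one exceptional set serves for all functions.

**Theorem 2** *The following are equivalent.*

*(a) $\|n^{-1}\sum_{j=1}^nP^j(x,\cdot)-\pi\|\to0$ for almost all $x$.*

*(b) There is a set $D$ with $\pi(D)=1$ such that, for every $x\in D$ and every real measurable $\pi$-integrable $f$, we have $n^{-1}\sum_{j=1}^nf(X_j)\to\pi(f)$ almost surely under $P_x$.*

*(c) Conditions (1.3) and (1.6) hold for some $A$, $\rho$ and $\epsilon>0$.*

The next two theorems describe what the ADS conditions give beyond (1.2). Let $\Gamma_n$ be the law of $(X_0,X_n)$ under $P_\pi$, and let $\beta_n=\|\Gamma_n-\pi\otimes\pi\|$ be the absolute regularity coefficient. Both $d_n(x)$ and $\beta_n$ are nonincreasing in $n$.

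**Theorem 3** *For each $l\ge1$ there is a measurable $g_l:\mathcal X\to[0,1]$ with $\pi(g_l)=\beta_l$ such that*

$$P^{k+l}(x,C)\ge\int_C\big(1-d_k(x)-g_l(y)\big)^+\pi(dy)\quad\text{for all }x\in\mathcal X,\ k\ge1,\ C\in\mathcal B. \tag{1.10}$$

*The ADS conditions hold if and only if $d_n\to0$ uniformly on some $B\in\mathcal B$ with $\pi(B)>0$.*

**Theorem 4** *Suppose that the ADS conditions hold, and let $\alpha\ge0$ be such that $\sum n^\alpha\beta_n=\infty$. Then, for almost all $x$,*

$$\sum_{n=1}^Nn^\alpha\big|d_n(x)-\tfrac12\beta_n\big|=o\Big(\sum_{n=1}^Nn^\alpha\beta_n\Big)\quad\text{as }N\to\infty. \tag{1.11}$$

When $\mathcal B$ is countably generated, $\beta_n=\int d_n\,d\pi$ (Davydov 1973). Thus, in the sense of (1.11), the error from almost every fixed point is one half of the average error. No drift condition and no regularity of $\beta_n$ is required.

Our last theorem places the conditions of Theorem 1 strictly between irreducibility with aperiodicity and the ADS conditions. It also shows that the conclusion cannot be strengthened to the existence of a successful coupling.

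**Theorem 5** *There are chains satisfying (1.1) with each of the following properties.*

*(a) For a prescribed $\delta\in(0,1)$, we have $d_n(x)\ge1-\delta$ for all $x$ and all $n\ge1$, although for every $x$ there is a $\gamma(x)>0$ with $P(x,\cdot)\ge\gamma(x)\pi$.*

*(b) For every $x$, $P^n(x,\cdot)=\pi$ for all large $n$, but (1.4) holds on no set $A$ of positive measure. Also, if $n\ge1$, $k\ge0$ is jointly measurable, and $P^n(x,dy)\ge k(x,y)\pi(dy)$ for all $x$, then $k=0$ almost everywhere for $\pi\otimes\pi$.*

*(c) The state space is a separable metric space with its Borel $\sigma$-field, $\pi$ is atomless, and $P^2(x,\cdot)=\pi$ for all $x$. Yet for $x\ne y$, under every coupling of $P_x$ and $P_y$, almost surely $X_n\ne Y_n$ for all $n$.*

For countably generated $\mathcal B$, the question of when (1.2) holds is settled. Irreducibility and aperiodicity are sufficient (Nummelin 1984, Tierney 1994). Building on Kulik and Scheutzow (2015), Scheutzow and Schindler (2021) gave several equivalent conditions for countably generated $\sigma$-fields containing the singletons. One is that, for almost all pairs $(x,y)$, the measures $P^n(x,\cdot)$ and $P^n(y,\cdot)$ are nonsingular for some $n$. On such spaces Theorem 1 only adds to the list of equivalent conditions. Theorem 5(a) shows that the two criteria just quoted fail on general spaces. Scheutzow and Schindler ask, in their Remark 5.8, whether their characterizations by couplings of paths remain true when the space is not standard Borel. Theorem 5(c) shows that they do not.

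Convergence from *every* point has been treated on general spaces. The theorem for Harris recurrent chains (Jamison and Orey 1967, Orey 1971) extends to them by passing to countably generated sub-$\sigma$-fields. It could replace our Proposition 1 in proving convergence on $D_A$, once recurrence there is established. That reduction does not by itself carry over almost everywhere statements, because the exceptional set depends on the sub-$\sigma$-field. Recently Forré (2026, Theorem A) proved the criterion below, assuming that the absolutely continuous parts of the $P^n$ have jointly measurable densities. Our argument removes this assumption, which fails for the chain of Theorem 5(b).

**Corollary 1** *We have $\|\mu P^n-\pi\|\to0$ for every $\mu$ if and only if (i) the mass of the part of $P^n(x,\cdot)$ singular to $\pi$ tends to $0$ for every $x$, and (ii) the mass of the part of $\pi$ singular to $P^n(x,\cdot)$ tends to $0$ for almost all $x$.*

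Several of the ideas used are classical. Tail $\sigma$-fields and absolutely continuous components are central in Jamison and Orey (1967) and Foguel (1969). Escape from null sets appears as a criterion for Harris recurrence in Roberts and Rosenthal (2006). Condition (1.8) is related to the pseudo-small sets of Roberts and Rosenthal (2001), for which the time is the same for all pairs. Theorem 3 is a substitute for the C-set theorem (Orey 1971), which assumes countable generation. Its proof adapts the device by which Aldous and Diaconis (1987) compare separation with total variation.

Subgeometric upper bounds on $d_n(x)$ are given by Tuominen and Tweedie (1994), and lower bounds by Brešar, Mijatović and Roberts (2026), under moment or drift conditions. The use of Wiener's lemma to extract a leading term comes from renewal theory; see Frenk (1987) and, for correlations in dynamical systems, Sarig (2002) and Gouëzel (2004). Theorem 4 applies this method without any regularity of the regeneration times.

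Section 2 contains the proofs of Theorems 1 to 4. Section 3 constructs the chains of Theorem 5.

## 2 Ergodic Theorems on Arbitrary Measurable Spaces

In Section 2.1 we prove (1.9) under weak qualitative conditions. Convergence then reduces to showing that $\theta$ vanishes on a measurable set of full measure, which is done in Section 2.2. This is the only step in the proof of Theorem 1 that needs $\epsilon$ to be uniform over $A$. Section 2.3 treats averages, and Section 2.4 treats minorization and rates.

### 2.1 The Limit from an Arbitrary Initial Distribution

A set $B\in\mathcal B$ is *absorbing* if $P(x,B)=1$ for all $x\in B$. A *cycle* is a family of disjoint sets $Z_r\in\mathcal B$, indexed modulo some $d\ge2$, whose union has measure one and which satisfy $P(x,Z_{r+1})=1$ for $x\in Z_r$.

**Proposition 1** *Suppose that*

*(I) no two disjoint absorbing sets both have positive measure;*

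*(II) there is no cycle;*

*(III) the set $\{x:\theta(x)<1\}$ is not contained in a null set.*

*Then (1.9) holds.*

The proof follows two lemmas.

**Lemma 1** *(a) If an event $F$ is invariant under the $d$-fold shift, then $P_x(F)\in\{0,1\}$ for almost all $x$.*

*(b) The set $D_C$ is absorbing. It contains almost every $x$ for which $x\in C$ or $L(x,C)>0$.*

*(c) Let $\mu P^k=f_k\pi+\sigma_k$ be the Lebesgue decomposition with respect to $\pi$. Then $\|\sigma_k\|\downarrow\theta(\mu)$.*

**Proof** (a) Put $\varphi(x)=P_x(F)$. By the Markov property and martingale convergence, $\varphi(X_{nd})\to1_F$ almost surely under $P_\pi$. Each $\varphi(X_{nd})$ has the law of $\varphi(X_0)$, which proves (a). If $d=1$, then $P\varphi=\varphi$, so $\{\varphi=0\}$ and $\{\varphi=1\}$ are absorbing.

(b) The last observation shows that $D_C$ is absorbing. The events $V_k=\bigcup_{n\ge k}\{X_n\in C\}$ decrease and all have the same $P_\pi$-probability. Hence $P_x(V_0)=P_x(\bigcap_kV_k)$ for almost all $x$. Apply (a) to $\bigcap_kV_k$.

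(c) Let $N_0$ be a null set carrying every $\sigma_k$, and put $N_{i+1}=N_i\cup\{x:P(x,N_i)>0\}$. By (1.1), $N=\bigcup N_i$ is null, and its complement is absorbing. Therefore

$$\|\sigma_k\|=P_\mu(X_k\in N)\downarrow P_\mu(X_n\in N\text{ for all }n\ge1)\le\theta(\mu).$$

Conversely, $\mu P^k(N')\le\|\sigma_k\|$ for every null set $N'$, so $\theta(\mu)\le\|\sigma_k\|$. ◇

**Lemma 2** *Under (I), shift-invariant events are $P_\pi$-trivial, and $\pi(D_C)=1$ whenever $\pi(C)>0$. If (II) also holds, then for every such $C$,*

$$\gcd\{n\ge1:\Gamma_n(C\times C)>0\}=1. \tag{2.1}$$

**Proof** If $F$ is invariant, the absorbing sets on which $P_x(F)$ equals $0$ and $1$ cover almost all of $\mathcal X$. By (I), one of them is null. Since $\pi(D_C)\ge\pi(C)$, the second assertion follows.

The set in (2.1) is therefore nonempty. Suppose that its greatest common divisor is $d\ge2$. Let $F_r$ be the event that $C$ is visited infinitely often and that all but finitely many visits occur at times $n\equiv-r\pmod d$. These events are disjoint and invariant under the $d$-fold shift. Under $P_\pi$, almost surely any two visiting times differ by a multiple of $d$, so $P_\pi(\bigcup F_r)=1$. The functions $\varphi_r(x)=P_x(F_r)$ satisfy $\varphi_r=P\varphi_{r+1}$. By Lemma 1(a), the sets $\{\varphi_r=1\}$ form a cycle, contrary to (II). ◇

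**Proof of Proposition 1** Let $p_n$ be a density of the absolutely continuous part of $\Gamma_n$ with respect to $\pi\otimes\pi$. Suppose that $p_n=0$ almost everywhere for every $n\ge1$. Then some $(\pi\otimes\pi)$-null set $S$ carries every $\Gamma_n$. For almost all $x$, the section $S_x$ is null and $P^n(x,S_x)=1$ for all $n\ge1$, so that $\theta(x)=1$. This contradicts (III). Fix $k$ such that $p_k$ has positive integral.

We show that every tail event $F$ is $P_\pi$-trivial. By the Markov property there are measurable $h_n:\mathcal X\to[0,1]$ with $h_n(X_n)=P_\pi(F\mid X_0,\dots,X_n)$. They satisfy $h_n=Ph_{n+1}$ almost everywhere and $\pi(h_n)=P_\pi(F)$, and $h_n(X_n)\to1_F$ almost surely. Put $\Delta(a,b)=a(1-b)+b(1-a)$. By stationarity,

$$\iint p_k(x,y)\,\Delta\big(h_n(x),h_{n+k}(y)\big)\,\pi(dx)\pi(dy)\le E_\pi\Delta\big(h_n(X_n),h_{n+k}(X_{n+k})\big)\to0. \tag{2.2}$$

A bounded sequence in any Hilbert space has a weakly convergent subsequence. By diagonalization there is a sequence of values of $n$ along which, for every $j\in\mathbb Z$, $h_{n+j}$ converges weakly in $L^2(\pi)$ to some $\psi_j$ with values in $[0,1]$. Since $P$ is a bounded operator on $L^2(\pi)$, we have $\psi_j=P\psi_{j+1}$ almost everywhere. Also $\pi(\psi_j)=P_\pi(F)$.

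We may pass to the limit in (2.2), with $n+j$ in place of $n$. For if $p_k$ is replaced by the indicator of a rectangle, the integrals factor, and linear combinations of such indicators are dense in $L^1(\pi\otimes\pi)$. Thus

$$\iint p_k(x,y)\,\Delta\big(\psi_j(x),\psi_{j+k}(y)\big)\,\pi(dx)\pi(dy)=0\quad\text{for all }j.$$

On $[0,1]^2$, the function $\Delta$ vanishes only at $(0,0)$ and $(1,1)$. Hence there is a set of positive product measure on which $\psi_j(x)=\psi_{j+k}(y)\in\{0,1\}$ for all $j$. Taking a section, we get a set $G$ with $\pi(G)>0$ and constants $e_j\in\{0,1\}$ such that $\psi_j=e_j$ on $G$ for all $j\in\mathbb Z$.

For each $j$, the process $\psi_{j+m}(X_m)$, $m\ge0$, is a $P_\pi$-martingale with values in $[0,1]$. It is therefore constant once it takes the value $0$ or $1$. Consequently, if $\Gamma_m(G\times G)>0$, then $e_j=e_{j+m}$ for all $j$. The periods of a two-sided sequence form a group, so by (2.1) all the $e_j$ have a common value $e$. By Lemma 2 the chain visits $G$ almost surely. Thus $\psi_m(X_m)\to e$, and $P_\pi(F)=e\in\{0,1\}$.

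For $f\in L^1(\pi)$, reversed martingale convergence now gives

$$\|(f\pi)P^n-\pi(f)\pi\|\le E_\pi\big|E_\pi[f(X_0)\mid X_n,X_{n+1},\dots]-\pi(f)\big|\to0.$$

In the notation of Lemma 1(c), for any $i\ge1$,

$$\mu P^{i+n}-\pi=\big[(f_i\pi)P^n-\pi(f_i)\pi\big]+\big[\sigma_iP^n-\|\sigma_i\|\pi\big]. \tag{2.3}$$

The first bracket tends to zero, and the second has norm at most $\|\sigma_i\|$. On the other hand, $\|\mu P^n-\pi\|\ge\|\sigma_n\|$. Lemma 1(c) yields (1.9). ◇

### 2.2 Proof of Theorem 1

**Proposition 2** *Suppose that (1.3) holds together with (1.6) or (1.8). Then (I) holds, $\pi(A)>0$, $\pi(D_A)=1$, and $\theta=0$ on $D_A$. Under (1.6) we also have $\rho\ll\pi$.*

**Proof** If $N$ is null, then $L(\cdot,N)=0$ almost everywhere. Hence (1.3) forces $\pi(A)>0$. Lemma 1(b) gives $\pi(D_A)=1$.

Let $B_0$ and $B_1$ be disjoint absorbing sets of positive measure. By (1.3) there are points $x_i\in A\cap B_i$. Since $L(x_i,B_i^c)=0$, condition (1.6) would give $\rho(B_0)=\rho(B_1)=1$. Condition (1.8) would fail for the pair $(x_0,x_1)$. This proves (I).

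Let $N$ be null, and choose $y\in A$ with $L(y,N)=0$. Under (1.6) it follows that $\rho(N)=0$, and so $L(x,N^c)\ge\epsilon$ for all $x\in A$. Under (1.8), each $x\in A$ has $P^n(x,N)\le1-\epsilon$ for some $n\ge1$. In both cases the event $F=\{X_n\in N\text{ for all }n\ge1\}$ satisfies

$$P_x(F)\le1-\epsilon\quad\text{for all }x\in A. \tag{2.4}$$

Now start the chain at any $x\in D_A$. Almost surely on $F$,

$$P_{X_n}(F)=P_x(F\mid X_0,\dots,X_n)\to1.$$

By (2.4), this is incompatible with infinitely many visits to $A$. Hence $P_x(F)=0$. The set $D_A$ does not depend on $N$, so $\theta(x)=0$. ◇

**Proof of Theorem 1** Assume (a), and let $A$ be a measurable set of measure one on which $d_n\to0$. For $x\in A$ we have $L(x,C)\ge\lim P^n(x,C)=\pi(C)$. Also $\Gamma_n(C\times C)\to\pi(C)^2$. Thus (b) holds with $\rho=\pi$ and $\epsilon=1$, and (c) holds with $\epsilon=1/2$.

Assume (b) or (c). Proposition 2 gives (I) and (III). Suppose that $\{Z_r\}$ is a cycle of length $d$. Under (b), some $Z_r$ has positive $\rho$-measure because $\rho\ll\pi$. Returns to $Z_r$ occur only at multiples of $d$, contrary to (1.7). Under (c), choose $x\in A\cap\bigcup Z_r$. Then $P^n(x,\cdot)$ and $P^{n+1}(x,\cdot)$ are mutually singular for every $n$, contrary to (1.8). So (II) holds, and Proposition 1 gives (1.9). Since $\theta=0$ on $D_A$, the remaining assertions follow. ◇

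**Proof of Corollary 1** Both singular masses are at most $d_n(x)$, which proves necessity. Conversely, (ii) excludes two disjoint absorbing sets of positive measure. It also excludes a cycle, whose members would each have measure $1/d$. By Lemma 1(c), (i) says that $\theta(x)=0$ for all $x$. Hence $\theta(\mu)=0$ for all $\mu$, and Proposition 1 applies. ◇

### 2.3 Proof of Theorem 2

Either (a) or (b) provides a set $A$ of measure one on which $n^{-1}\sum_{j=1}^nP^j(x,C)\to\pi(C)$ for every $C$. Then (c) holds with $\rho=\pi$ and $\epsilon=1$.

Assume (c). By Proposition 2 and Lemma 2, the shift is ergodic under $P_\pi$. Given $f$, let $F$ be the shift-invariant event that the averages in (b) converge to $\pi(f)$. By Birkhoff's theorem, $N=\{x:P_x(F)<1\}$ is null. From $x\in D_A$ the chain enters $N^c$ almost surely, because $\theta(x)=0$. The Markov property gives $P_x(F)=1$. This is (b), with $D=D_A$.

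If $g\in L^2(\pi)$ and $Pg=g$, then $E_\pi(g(X_1)-g(X_0))^2=0$, so $g$ is constant by ergodicity. A Hilbert space contraction has the same fixed points as its adjoint. The mean ergodic theorem for the adjoint of $P$ therefore gives

$$\Big\|\frac1n\sum_{j=1}^n(f\pi)P^j-\pi(f)\pi\Big\|\to0$$

for $f\in L^2(\pi)$, and by approximation for $f\in L^1(\pi)$. Average (2.3) over $n$, with $\mu$ the point mass at $x\in D_A$, and then let $i\to\infty$. This proves (a). ◇

### 2.4 Minorization and Rates of Convergence

Until the end of the proof of Lemma 3, assume the ADS conditions. We use the regenerative decomposition of Nummelin (1984). Put

$$m=n_0,\qquad Q=P^m,\qquad s=\epsilon1_A,\qquad \kappa=\pi(s)>0,\qquad K(x,\cdot)=Q(x,\cdot)-s(x)\rho.$$

Then $K$ is a nonnegative kernel with $K1=1-s$ and $\pi K=\pi-\kappa\rho$. Define

$$t_n=K^n1,\qquad\lambda_n=\pi K^n,\qquad c_n=\|\lambda_n\|=\pi(t_n),$$

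$$\nu_j=\kappa\rho K^j=\lambda_j-\lambda_{j+1},\qquad q_j=\|\nu_j\|=c_j-c_{j+1}.$$

The sequences $t_n(x)$, $c_n$ and $q_n$ are nonincreasing, and $q_1=(1-\epsilon)q_0<q_0$.

The measures $\lambda_n$ decrease to some $\lambda\le\pi$ with $\lambda K=\lambda$. Comparing total masses gives $\lambda(A)=0$, and hence $\lambda Q=\lambda$. By Theorem 1, $0=\lambda Q^n(A)\to\|\lambda\|\pi(A)$, so $\lambda=0$. Therefore

$$c_n\to0,\qquad t_n\to0\text{ almost everywhere},\qquad\pi=\sum_j\nu_j,\qquad\sum_jq_j=1.$$

All sequences below are zero at negative indices, and $*$ denotes convolution. We have

$$(1-z)\sum_{j\ge0}q_jz^j=q_0-\sum_{j\ge1}(q_{j-1}-q_j)z^j.$$

The differences on the right are nonnegative, they sum to $q_0$, and the first is positive. So the right side vanishes in the closed unit disc only at $z=1$, and $\sum q_jz^j$ has no zero in that disc. Wiener's lemma states that the reciprocal of such an absolutely convergent power series is again an absolutely convergent power series. Thus there is a $w\in\ell^1$ with $w*q=\iota=(1,0,0,\dots)$ and $\sum w_j=1$. Put

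$$u=|w|*q,\qquad H_n(z)=\sum_{k\ge0}u_k|z_{n-k}-z_n|.$$

Finally let $r_n=d\lambda_n/d\pi$ and $\omega_n=\pi(t_n\wedge c_n)+\pi(r_n\wedge c_n)$.

**Lemma 3** *For all $x$, $n\ge0$ and $J\ge1$,*

$$|d_{mn}(x)-c_n|\le\omega_n+H_n(c)+t_n(x)+H_n(t(x)), \tag{2.5}$$

$$|\beta_{mn}-2c_n|\le2\omega_n+2H_n(c), \tag{2.6}$$

$$\omega_n\le2Jq_n+2c_Jc_n. \tag{2.7}$$

**Proof** Put $v_0=0$ and $v_i(x)=Q^{i-1}s(x)/\kappa-1$ for $i\ge1$. The identities $Q^n-K^n=\sum_{j<n}Q^{n-1-j}(Q-K)K^j$ and $\pi=\lambda_n+\sum_{j<n}\nu_j$ give

$$Q^n(x,\cdot)-\pi=K^n(x,\cdot)-\lambda_n+\sum_jv_{n-j}(x)\nu_j.$$

Taking total masses shows that $q*v=y$, where $y_n=c_n-t_n(x)$. Hence $v=w*y$. The last sum is therefore $\sum_ky_{n-k}\eta_k$, where $\eta=w*\nu$ satisfies $\sum\eta_k=\pi$ and $\|\eta_k\|\le u_k$. We obtain

$$Q^n(x,\cdot)-\pi=\big[K^n(x,\cdot)-t_n(x)\pi\big]+\big[c_n\pi-\lambda_n\big]+R_n(x,\cdot), \tag{2.8}$$

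where $R_n(x,\cdot)=\sum_k(y_{n-k}-y_n)\eta_k$ has norm at most $H_n(c)+H_n(t(x))$. The first bracket has norm at most $t_n(x)$. The second has norm $c_n-\pi(r_n\wedge c_n)$. This proves (2.5).

The sign of $t_{n-k}(x)-t_n(x)$ is determined by whether $k\le n$, so $\int H_n(t(x))\pi(dx)=H_n(c)$. By (2.8), $\Gamma_{mn}-\pi\otimes\pi$ is thus within $2H_n(c)$ in norm of $M_1-M_2$, where

$$M_1=\pi(dx)K^n(x,dy)+c_n\,\pi\otimes\pi,\qquad M_2=(t_n\pi)\otimes\pi+\pi\otimes\lambda_n.$$

Both measures have mass $2c_n$, so $\|M_1-M_2\|\le2c_n$. For a lower bound, let $F=\{t_n>c_n\}$ and $G=\{r_n>c_n\}$, so that

$$\omega_n=c_n\pi(F)+\pi(t_n1_{F^c})+c_n\pi(G)+\lambda_n(G^c).$$

The first term of $M_1$ has marginals $t_n\pi$ and $\lambda_n$, so it gives $F\times G$ mass at least $c_n-\pi(t_n1_{F^c})-\lambda_n(G^c)$. The second gives $F^c\times G^c$ mass at least $c_n(1-\pi(F)-\pi(G))$. For $S=(F\times G)\cup(F^c\times G^c)$ we get $M_1(S)\ge2c_n-\omega_n$. Directly from its definition, $M_2(S)\le\omega_n$. This proves (2.6).

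For (2.7), observe that

$$\nu_j(t_n)=\lambda_n(K^js)=q_{n+j}\le q_n. \tag{2.9}$$

Use $\pi=\sum_{j<J}\nu_j+\lambda_J$ in the first term of $\omega_n$, and $1=\sum_{j<J}K^js+t_J$ in the second. Each term is then at most $Jq_n+c_Jc_n$. ◇

**Proof of Theorem 3** Let $p=p_l\wedge1$, with $p_l$ as in the proof of Proposition 1, and define $g_l(y)=1-\int p(z,y)\pi(dz)$. Then $\pi(g_l)=\iint(1-p_l)^+\,d\pi\,d\pi=\beta_l$.

Fix $x$ and $k$. There is a measurable $f:\mathcal X\to[0,1]$ with $P^k(x,\cdot)\ge f\pi$ and $\pi(f)=1-d_k(x)$. We need no measurable dependence of $f$ on $x$. For every $C$,

$$P^{k+l}(x,C)\ge\int f(z)1_C(y)\,\Gamma_l(dz,dy)\ge\int_C\Big(\int f(z)p(z,y)\pi(dz)\Big)\pi(dy).$$

The inner integral is nonnegative. Since $fp\ge f+p-1$, it is also at least $1-d_k(x)-g_l(y)$. This proves (1.10).

Suppose that the ADS conditions hold. By (2.5), $d_{mn}$ is bounded by a measurable function which tends to zero almost everywhere. Egorov's theorem and the monotonicity of $d_n$ give uniform convergence on a set of positive measure.

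Conversely, suppose that $d_n\to0$ uniformly on $B$, where $\pi(B)>0$. By Lemma 1(b), the absorbing set $D_B$ contains a point $x\in B$. Hence $\pi(D_B)=\lim P^n(x,D_B)=1$. So $B$ satisfies condition (c) of Theorem 1, and both (I) and (1.2) hold.

Let $S^n$ be a positive set in the Hahn decomposition of $\Gamma_n-\pi\otimes\pi$. Then

$$\beta_n=\int\big[P^n(x,S^n_x)-\pi(S^n_x)\big]\pi(dx)\to0,$$

because the integrand is measurable and bounded in absolute value by $d_n(x)$. Choose $l$ so large that $A=B\cap\{g_l\le1/4\}$ has positive measure. By Lemma 2, $A$ satisfies (1.3). By (1.10), for all large $n$ we have $P^n(x,C)\ge\frac12\pi(C\cap A)$ for all $x\in A$ and all $C$. This gives (1.4) and (1.5) with $\rho=\pi(\cdot\mid A)$. ◇

**Remark 1** If $d_k\le\delta$ everywhere, then $\beta_k\le\delta$. By (1.10), all the measures $P^{2k}(x,\cdot)$ then have a common minorant of mass at least $1-2\delta$. The factor $2$ in the time cannot be replaced by a smaller constant. Consider the sampler that refreshes a randomly chosen one of $r$ independent fair bits. It mixes in $(\frac12+o(1))r\log r$ steps (Levin and Peres 2017, Chapter 18). But the mass of a common minorant is at most the probability that every bit has been refreshed, and this tends to zero at time $(1-\eta)r\log r$ for every fixed $\eta\in(0,1)$.

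**Proof of Theorem 4** Put $U_N=\sum_{n=0}^N(n+1)^\alpha c_n\ge1$. Call a nonnegative sequence $z$ *negligible* if for every $\delta>0$ there is a constant $C_\delta$ with

$$\sum_{n=0}^N(n+1)^\alpha z_n\le\delta U_N+C_\delta\quad\text{for all }N.$$

Finite sums of negligible sequences are negligible. So are their shifts by a fixed number of places, since $U_{N+1}\le(1+2^\alpha)U_N$. We show that the right sides of (2.5) and (2.6) are negligible.

*Step 1.* Let $W_N(j)=(1+j\wedge N)^{\alpha+1}$ and $[z]_N=\sum_j|z_j|W_N(j)$, where $j\wedge N=\min(j,N)$. Since $c_n=\sum_{j\ge n}q_j$, we have $[q]_N\le(\alpha+1)U_N$. Since $W_N(i+j)\le2^\alpha(W_N(i)+W_N(j))$,

$$[z*z']_N\le2^\alpha\big(\|z\|_1[z']_N+[z]_N\|z'\|_1\big). \tag{2.10}$$

Choose a finitely supported $w'$ so close to $w$ that $e=\iota-w'*q$ has $\|e\|_1\le2^{-\alpha-1}$. Then $[e]_N=O(U_N)$ and $w=w'+e*w$. By (2.10),

$$[w]_N\le\tfrac12[w]_N+O(U_N).$$

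The left side is finite because $W_N$ is bounded. Hence $[w]_N=O(U_N)$. By (2.10) again, $[z]_N=O(U_N)$ for each of $z=q$, $z=u$ and $z=u*q$.

*Step 2.* Each of these three sequences satisfies

$$\sum_n\frac{(n+1)^\alpha z_n}{U_n}<\infty. \tag{2.11}$$

Indeed, the terms with $N\le n<2N$ sum to at most $(2N)^\alpha[z]_N/(N^{\alpha+1}U_N)=O(1/N)$, and we may let $N$ run through the powers of $2$. Since $U_n$ is nondecreasing, any nonnegative sequence satisfying (2.11) is negligible. Thus $q$ and $u$ are negligible. By (2.7), with $J$ large, so is $\omega$.

Now let $z_n(x)=t_n(x)+H_n(t(x))$. By (2.9),

$$\nu_j(z_n)\le(1+\|u\|_1)q_n+(u*q)_n\quad\text{for every }j.$$

So $z(x)$ satisfies (2.11) for $\nu_j$-almost all $x$. Since $\pi=\sum\nu_j$, the sequence $z(x)$ is negligible for almost all $x$.

*Step 3.* Expressing $c$ in terms of $q$ gives

$$H_n(c)\le\sum_{k,j\ge0}u_kq_j\,\big|1\{k\le n\le k+j\}-1\{n\le j\}\big|.$$

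Fix $M$ and let $n>M$. The pairs with $k\le M$ or $j\le M$ contribute at most $\sum_{i=0}^M(\|u\|_1q_{n-i}+u_{n-i})$, which is a negligible sequence. For the other pairs, bound the absolute value by $1\{n\le k+j\}$. Their contribution to $\sum_{n\le N}(n+1)^\alpha H_n(c)$ is at most

$$\sum_{k,j>M}u_kq_jW_N(k+j)\le2^\alpha\Big([u]_N\sum_{j>M}q_j+[q]_N\sum_{k>M}u_k\Big).$$

By Step 1, this is at most $\delta U_N$ for all $N$ when $M$ is large. Hence $H(c)$ is negligible.

*Step 4.* By Lemma 3, $|\beta_{mn}-2c_n|$ is negligible, and so is $|d_{mn}(x)-c_n|$ for almost all $x$. Fix such an $x$. For $mn\le i<m(n+1)$, the numbers $d_i(x)$ and $\beta_i$ lie between their values at the two endpoints, and $c_n-c_{n+1}=q_n$ is negligible. Therefore, for every $\delta>0$ there is a $C_\delta$ with

$$\sum_{i=1}^Ni^\alpha\Big(|d_i(x)-c_{\lfloor i/m\rfloor}|+|\beta_i-2c_{\lfloor i/m\rfloor}|\Big)\le\delta U_{\lfloor N/m\rfloor}+C_\delta. \tag{2.12}$$

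Also $\sum_{i=1}^Ni^\alpha c_{\lfloor i/m\rfloor}\ge2^{-\alpha}(U_{\lfloor N/m\rfloor}-1)$. Taking $\delta$ small in (2.12) shows that $U_{\lfloor N/m\rfloor}=O(1+\sum_{i\le N}i^\alpha\beta_i)$. The last sum tends to infinity by hypothesis, so (2.12) implies (1.11). ◇

## 3 Remarks on the Hypotheses

We now prove Theorem 5. Parts (a) and (b) use a chain that leaves a mark at each site it visits. The mark at a known starting site can be detected by a measurable set. Marks at uniformly distributed sites cannot.

Let $I=[0,1]$. Let $\mathcal X$ consist of the pairs $(u,w)$, where $u\in I$ and $w:I\to\{0,1,2,\dots\}$ has finite support. Let $\mathcal B$ be generated by the coordinate $u$, with the Borel sets of $I$, and the coordinates $w(j)$, $j\in I$. Let $\pi$ be the law of $(U,0)$, with $U$ uniform on $I$. Since probability measures on $\mathcal B$ are determined by their finite-dimensional distributions,

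$$(U,W)\text{ has law }\pi\text{ if }U\text{ is uniform and, for each fixed }j,\ W(j)=0\text{ almost surely.} \tag{3.1}$$

Take Borel functions $G_j$ with nonnegative integer values and $G_j(0,0,\cdot)=0$. In one step the chain draws independent uniform variables $U$ and $V$, and moves from $(u,w)$ to $(U,w')$, where

$$w'(j)=G_j\big(w(j),1\{u=j\},V\big).$$

The function $w'$ has finite support, and each coordinate of the new state is jointly measurable in $(u,w,U,V)$. So this defines a transition function on $(\mathcal X,\mathcal B)$. Under $\pi$, for each fixed $j$, almost surely $w(j)=0$ and $u\ne j$. Hence (1.1) follows from (3.1).

**Proof of Theorem 5(a)** Take

$$G_j(a,b,v)=(a+b+1)\,1\{a+b>0,\ v>\delta2^{-(a+b)}\}.$$

Start at $x=(u,w)$, and put $\gamma(x)=\delta2^{-1-\max w}$. If $V\le\gamma(x)$, all marks are erased. Hence $P(x,\cdot)\ge\gamma(x)\pi$.

Now follow the mark at the initial site $u$. If it has survived the first $i-1$ steps, then $a+b\ge i$ at step $i$, and it is erased with conditional probability at most $\delta2^{-i}$. It therefore survives forever with probability at least $1-\delta$. The states having a mark at the fixed site $u$ form a null set. So $d_n(x)\ge1-\delta$ for all $n\ge1$. ◇

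This chain is $\pi$-irreducible and aperiodic, and any two of its transition probabilities are nonsingular. With $A=\mathcal X$ and $\rho=\pi$, it meets both (b) and (c) of Theorem 1, except that $\epsilon$ depends on the starting points. The uniformity of $\epsilon$ therefore cannot be dropped, although uniformity of the time can.

For the remaining parts we use the theorem of Luzin and Sierpiński (1917) that $I$ can be partitioned into continuum many sets of outer Lebesgue measure one. Equivalently, there is a map $\phi:I\to I$ such that $\phi^{-1}(a)$ has outer measure one for every $a\in I$.

**Proof of Theorem 5(b)** Put $\ell(u)=n$ if $\phi(u)=1/n$ for a positive integer $n$, and $\ell(u)=1$ otherwise. Each set $\{\ell=n\}$ has outer measure one. Take

$$G_j(a,b,v)=(a-1)^++b\,\ell(j).$$

Write $X_n=(U_n,w_n)$. From a given starting point, $w_1$ is nonrandom. For each fixed $j$, almost surely no $U_i$ with $i\ge1$ equals $j$, and then $w_n(j)=(w_1(j)-n+1)^+$. By (3.1), $P^n(x,\cdot)=\pi$ for $n>\max w_1$. On the other hand, $P^n((u,0),\cdot)$ is singular to $\pi$ when $\ell(u)=n$, since the mark at $u$ is still present.

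Suppose that (1.4) holds with $\pi(A)>0$. Integrating it gives $\pi\ge\epsilon\pi(A)\rho$, so $\rho\ll\pi$. The Borel set $\{u:(u,0)\in A\}$ has positive measure and hence contains a point with $\ell(u)=n_0$. At that point (1.4) makes $\rho$ singular to $\pi$, a contradiction.

Finally, if $k$ is as in the statement, then $u\mapsto\int k((u,0),y)\pi(dy)$ is a Borel function vanishing on $\{\ell=n\}$. It therefore vanishes almost everywhere. ◇

Nonmeasurable sets are known to obstruct the gluing of probability measures (Berti, Pratelli and Rigo 2015). In the last example they obstruct every coupling of two paths, because the present state determines the previous one through a nonmeasurable map.

**Proof of Theorem 5(c)** Now let $\mathcal X=\{(\phi(b),b):b\in I\}\subset I^2$, with the Euclidean metric. Its Borel sets are the sets $B\cap\mathcal X$ with $B$ Borel in $I^2$. Write $B_b=\{c:(b,c)\in B\}$, and define

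$$P\big((a,b),B\cap\mathcal X\big)=\operatorname{Leb}(B_b),\qquad\pi(B\cap\mathcal X)=\int_0^1\operatorname{Leb}(B_b)\,db.$$

If $B\cap\mathcal X$ is empty, then $B_b$ is disjoint from $\phi^{-1}(b)$ and so has measure zero. Hence both formulas are unambiguous and define probability measures. The first is measurable in $(a,b)$, and $\pi$ is atomless. Moreover,

$$P^2\big((a,b),B\cap\mathcal X\big)=\int_0^1\operatorname{Leb}(B_c)\,dc=\pi(B\cap\mathcal X).$$

It follows that $\pi P=P^3(x,\cdot)=\pi$.

Under any $P_x$, with probability one, the first coordinate of $X_{n+1}$ equals the second coordinate of $X_n$ for every $n$. This is a measurable event, so it holds almost surely for both paths in any coupling of $P_x$ and $P_y$. A point of $\mathcal X$ is determined by its second coordinate. Consequently $X_{n+1}=Y_{n+1}$ implies $X_n=Y_n$, and by induction it implies $x=y$. ◇

The same argument applies to any law on pairs of paths whose marginals are merely absolutely continuous with respect to $P_x$ and $P_y$. Thus the conditions $C_1'$, $C_2'$, $C_3'$ and $G_1$ of Scheutzow and Schindler (2021) all fail for this chain, although it satisfies the ADS conditions with $A=\mathcal X$, $n_0=2$ and $\epsilon=1$.
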